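\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,hmargin=20mm,vmargin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The limiting minimax error for the shape of a mean planar curve\\
under noise of bounded covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

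\begin{document}
\maketitle

\begin{abstract}
We study the estimation of the shape of a smooth planar curve from $J$ noisy copies, each sampled at $k$ points and moved by an unknown similarity. Rotations and translations are arbitrary, and the log-scalings lie in $[-A,A]$. The law of the noise is unspecified, except that it is centered with Hermitian covariance at most $\tau<1$ times the squared size of the curve. We compute the limit, as $J\to\infty$, of the minimax risk in squared full Procrustes distance. It equals $\frac12(1-\sqrt{1-\tau^2})$ if $A\ll(\log J)^2$. If $A\gg(\log J)^2$, it equals $\frac12(1-\sqrt{1-4\tau^2})$ for $\tau\le\frac12$. For larger $\tau$ it is an explicit piecewise algebraic function, provided that the class of curves is large enough and estimators may be randomized. We also find the order of the risk for all $J$ and $k$. For Sobolev smoothness above $\frac12$ and fine enough sampling, the smoothed Procrustes mean of Bigot and Charlier misses this order by a power of $\tau$, for every deterministic frequency cutoff.
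\end{abstract}

\section{Introduction}

Contours extracted from images come with an arbitrary position, orientation and size, and they are usually aligned before being averaged. When the noise is not isotropic, the alignment creates a bias that does not vanish as more contours are collected. \citet{BC} showed that this difficulty disappears when each contour is sampled more and more finely and is smoothed before the alignment. In this paper we ask how much of the bias is unavoidable. We measure the noise as they do, by the largest eigenvalue of its covariance, and we compute the smallest error that such a bound can guarantee in large samples.

\subsection{A deformable model with unspecified noise}

\paragraph{Deformable model.} We identify the plane with $\C$. For $k\ge3$, the perturbation model of \citet{Goodall} reads
\[
\mathbf Y_j=e^{a_j+i\alpha_j}(\boldsymbol f+\boldsymbol\zeta_j)+b_j\mathbf 1_k\in\C^k,\qquad j=1,\dots,J,
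\]
where $\boldsymbol f$ contains the values of a closed curve at the times $\ell/k$, $\boldsymbol\zeta_j$ is a noise, and $(a_j,\alpha_j,b_j)$ are a log-scaling, an angle and a translation. Let $\K=\{m\in\mathbb Z: -k/2<m\le k/2,\ m\neq0\}$. Up to translation, a configuration $\boldsymbol x$ is described by its Fourier coefficients $\frac1k\sum_\ell \boldsymbol x_\ell e^{-2i\pi m\ell/k}$, $m\in\K$. We write $Y_j,f,\zeta_j\in\C^{\K}$ for these coefficients, so that
\begin{equation}\label{eq:model}
Y_j=e^{a_j+i\alpha_j}X_j,\qquad X_j=f+\zeta_j .
\end{equation}
The canonical basis of $\C^\K$ is $(\ee_m)$. We denote by $|\cdot|$ the Euclidean norm, by $\|\cdot\|$ and $\|\cdot\|_\HS$ the operator and Hilbert--Schmidt norms, and by $\preceq$ the usual order on Hermitian matrices. The numbers $s>0$ and $L>1$ are fixed throughout.

\begin{hyp}\label{h:f}
The mean curve satisfies $|f|=1$ and $\sum_{m\in\K}|m|^{2s}|f_m|^2\le L$.
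\end{hyp}
\begin{hyp}\label{h:noise}
The noises are i.i.d., with $\E\zeta_j=0$ and $\E\zeta_j\zeta_j^*\preceq\tau I$.
\end{hyp}
\begin{hyp}\label{h:def}
The family $(a_j,\alpha_j,b_j)_{j\le J}$, random or not, is independent of the noises, and $|a_j|\le A$ for all $j$. The value $A=\infty$ is allowed.
\end{hyp}

Since $f$ has unit size, $\tau$ is a noise-to-signal ratio. Let $\gamma_{\max}$ be the largest eigenvalue of the real $2k\times2k$ covariance matrix of $\boldsymbol\zeta_j$. Assumption \ref{h:noise} holds with $\tau=2\gamma_{\max}/k$. Conversely, it implies $\gamma_{\max}\le k\tau$ for a noise whose centroid is zero, as is the case in all our lower bounds.

\paragraph{Minimax risk.} Shapes are compared with the full Procrustes distance
\[
d_F(x,y)=\Big(1-\frac{|x^*y|^2}{|x|^2|y|^2}\Big)^{1/2}=\Big\|\frac{xx^*}{|x|^2}-\frac{yy^*}{|y|^2}\Big\|=\min_{z\in\C}\frac{|y-zx|}{|y|},
\]
with $d_F(0,y)=1$. We study
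\[
\Risk(J,k,\tau,A)=\inf_{\hat f}\,\sup\,\E\, d_F^2(\hat f,f).
\]
The supremum is over all models satisfying Assumptions \ref{h:f}--\ref{h:def}, and the infimum is over all estimators, possibly randomized.

\subsection{Earlier work on the estimation of a mean shape}

\paragraph{A fixed number of landmarks.} Planar Procrustes means are consistent under isotropic noise and can be inconsistent otherwise; see \citet{KM}, \citet{Le} and \citet{Huck}. For Gaussian noise and no scaling, \citet{Lele} proposed moment estimators instead. The bias of Fr\'echet means in quotient spaces is expanded by \citet{MHP} and bounded by \citet{DATP}. These results concern particular estimators. \citet{HEH} give a lower bound for all estimators, but their target is the Fr\'echet mean itself rather than the shape of $f$.

\paragraph{Finely sampled curves.} \citet{BC} assume that $s>3/2$, that the noise is Gaussian and that the deformations lie in a small box. They prove that a smoothed Procrustes mean recovers the shape of $f$ when $\gamma_{\max}k^{-2s/(2s+1)}\to0$. For bounded $\gamma_{\max}$, their bound on the squared error has order $k^{-s/(2s+1)}$ whatever $J$, and they give no lower bound. Minimax rates in a related model, with time shifts and Gaussian white noise, are due to \citet{BG}.

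We take the viewpoint of minimax bias \citep{Huber} and of optimal recovery \citep{Donoho}. We know of no earlier computation of the minimax bias of a mean shape.

\subsection{Main contribution}

For $0<\tau<1$, let $n=n(\tau)\ge1$ be the integer such that $1-\frac1n<\tau\le1-\frac1{n+1}$. Define
\begin{equation}\label{eq:p}
p(\tau)=\frac{n+(n-1)\tau+\sqrt{(n+(n-1)\tau)^2-4n^2\tau^2}}{2n^2},
\end{equation}
\[
\Phi_0(\tau)=\frac{1-\sqrt{1-\tau^2}}2,\qquad \Phi_\infty(\tau)=1-p(\tau),\qquad \Phi_\infty(0)=0 .
\]
Then $\Phi_\infty(\tau)=\frac12(1-\sqrt{1-4\tau^2})$ for $\tau\le\frac12$. The function $\Phi_\infty$ is continuous on $[0,1)$, and its graph is a chain of arcs which meet on the diagonal at $\frac12,\frac23,\frac34,\dots$ Our main result is as follows.

\begin{theorem}\label{th:main}
Fix $0<\tau<1$, and let $k_J\ge3$ and $A_J\in[0,\infty]$ be arbitrary sequences.
\begin{itemize}
\item[(i)] If $A_J/(\log J)^2\to0$, then $\Risk(J,k_J,\tau,A_J)\to\Phi_0(\tau)$ as $J\to\infty$. Moreover, $\Risk(J,k,\tau,A)\ge\Phi_0(\tau)$ for all $J$, $k$ and $A$.
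\item[(ii)] Suppose that $k_J\ge n+2$ and $L\ge n^{2s}$, which is automatic when $\tau\le\frac12$. If $A_J/(\log J)^2\to\infty$, then $\Risk(J,k_J,\tau,A_J)\to\Phi_\infty(\tau)$ as $J\to\infty$. Moreover, $\Risk(J,k,\tau,\infty)\ge\Phi_\infty(\tau)$ for all $J$ and all $k\ge n+2$.
\end{itemize}
Randomized estimators are used only in (ii), and only when $\tau\ge\frac12$.
\end{theorem}

The limits do not depend on the number of points. For $\tau\le\frac12$ they correspond to angular errors of $\frac12\arcsin\tau$ and $\frac12\arcsin2\tau$, that is, $15^\circ$ and $45^\circ$ at $\tau=\frac12$. Bigot and Charlier regard the compactness of the set of scalings as essential to their procedure. Theorem \ref{th:main} shows that, for the best procedure, it is worth a factor $4$ in risk as $\tau\to0$. It also shows that the sizes of the observed curves keep all their value as long as $A\ll(\log J)^2$, although they may then differ by more than any power of $J$.

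Section \ref{s:cons} treats the regime of \citet{BC}, in which $\tau\to0$. For all $J$, $k$, $A$ and $\tau<1$ we prove that
\[
\Risk(J,k,\tau,A)\asymp\tau^2+\min\big\{(\tau/J)^{\frac{2s}{2s+1}},\,k\tau/J\big\}.
\]
Their condition on the noise can therefore be weakened to $\gamma_{\max}/k\to0$, without Gaussianity and without any bound on the deformations. In this generality it cannot be weakened further, however large $J$ is. For bounded $\gamma_{\max}$ the squared error is $O(k^{-2}+(Jk)^{-2s/(2s+1)})$.

\begin{remark}
Our assumptions on the noise and on the rotations are weaker than those of \citet{BC}, so our upper bounds apply to the estimation of the shape in their model. The lower bounds of Theorem \ref{th:main} use bounded non-Gaussian noise and uniform rotations, and we make no claim about the limit when the noise is known to be Gaussian. Large rotations are needed: if $|\alpha_j|\le\alpha_0<\pi/2$ and $A<\infty$ and $k$ are fixed, the unaligned average of the $Y_j$ is already consistent for the shape. We do not determine the limit when $A_J$ is of exact order $(\log J)^2$.
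\end{remark}

\subsection{Organization of the paper}

Section \ref{s:align} gives an inequality satisfied by all the alignments of a sample. Section \ref{s:ident} constructs mean curves that cannot be told apart. The estimators are defined in Section \ref{s:estim}, and Section \ref{s:cons} contains the finite sample results. Proofs are in Appendix \ref{s:proofs} and technical lemmas in Appendix \ref{s:tech}.

\section{Alignments and Procrustes analysis}\label{s:align}

Let $y_1,\dots,y_J\in\C^d$. An \emph{alignment} is a vector $h\in\C^J$, that is, a rotation and a scaling (possibly zero) for each observation, whose \emph{mean} $v(h)=\frac1J\sum_jh_jy_j$ is not zero. Its \emph{dispersion} is
\[
\sigma(h)=\frac1{|v(h)|^2}\,\Big\|\frac1J\sum_{j=1}^J\big(h_jy_j-v(h)\big)\big(h_jy_j-v(h)\big)^*\Big\| .
\]
Multiplying $h$ by a constant changes neither $\sigma(h)$ nor the shape of $v(h)$.

Procrustes methods select one alignment, by minimizing the trace of the above covariance matrix under a normalization. We use its operator norm, as is done in robust mean estimation \citep{SCV}, and we consider all alignments of small dispersion together. The next result limits how far their means can spread.

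\begin{proposition}\label{p:trace}
Let $h^1,\dots,h^N$ be alignments with unit means $v_1,\dots,v_N$, let $w$ be a probability vector, and set $\rho=\sum_lw_lv_lv_l^*$. If $0<t<1$ and $\sum_lw_l\sigma(h^l)\le t$, then
\begin{equation}\label{eq:trace}
\tr\big[\rho(\rho+tI)^{-1}\big]\le1,
\end{equation}
and consequently $\|\rho\|\ge1-\Phi_\infty(t)$.
\end{proposition}

Inequality \eqref{eq:trace} is in the spirit of the trace inequality of \citet{GM} in quantum state estimation. It explains formula \eqref{eq:p}. Indeed, $p=p(\tau)$ is the larger root of $Q(x)=n^2x^2-(n+(n-1)\tau)x+\tau^2$. We have $Q(\frac1n)=\tau(\tau-\frac{n-1}n)>0$ and $Q(\frac1{n+1})=(\tau-\frac n{n+1})(\tau+\frac1{n+1})\le0$, so that $\frac1{n+1}\le p<\frac1n$. The equation $Q(p)=0$ can be rewritten as
\begin{equation}\label{eq:extremal}
\sum_{m=1}^{n+1}\frac{p_m}{p_m+\tau}=1,\qquad\text{where }(p_1,\dots,p_{n+1})=(p,\dots,p,1-np).
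\end{equation}

\section{Limits to identifiability}\label{s:ident}

In this section, covariance means Hermitian covariance.

\subsection{When sizes and shapes are observed}

\begin{proposition}\label{p:rot}
Let $0<\tau<1$ and $\theta=\frac12\arcsin\tau$. There are bounded random vectors $X^+,X^-$ in $\C^2$, with means $(\cos\theta,\pm\sin\theta)$ and covariances of norm $\tau$, such that $X^-=zX^+$ for a random $z$ of modulus one.
\end{proposition}

\subsection{When only shapes are observed}

The next construction shows that Proposition \ref{p:trace} is sharp at every noise level.

\begin{proposition}\label{p:sim}
Let $0<\tau<1$ and let $(p_m)$ be as in \eqref{eq:extremal}. There are a random vector $u\in\C^{n+1}$ with finitely many values and a nowhere vanishing complex function $H$ on these values, with the following properties.
\begin{itemize}
\item[(a)] For each $\epsilon\in\{\pm1\}^{n+1}$, the law of $u$ is invariant under $D_\epsilon=\diag(\epsilon)$.
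\item[(b)] The vector $X=H(u)u$ has mean $(\sqrt{p_m})_{m\le n+1}$ and covariance $\tau I$.
\end{itemize}
In particular, the shapes of the vectors $D_\epsilon X$ all have the same law.
\end{proposition}

\begin{remark}
Nothing useful can be guaranteed at $\tau=1$, even if $A=0$. Let $\omega\in\C^d$ have independent coordinates, uniform on the unit circle. The vector $\bar\omega_m\omega$ has mean the $m$-th basis vector and covariance at most $I$. After a uniform rotation its law does not depend on $m$. Hence $\Risk(J,k,1,0)\ge1-1/d$ as soon as $d$ orthonormal vectors satisfy Assumption \ref{h:f}, whereas $\Phi_0(1^-)=\frac12$.
\end{remark}

\subsection{Hiding the sizes}

Given the shape, the vectors $D_\epsilon X$ have different sizes, and random scalings must conceal this difference. The following result does so with a short range of scalings. The price is to modify the log-size with small probability, while keeping it bounded from above, which hardly affects the mean and the covariance. We write $\|\cdot\|_1$ for the total variation norm of a signed measure.

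\begin{proposition}\label{p:mask}
Let $\mathcal X\subset[-B,B]$ be finite, let $M\ge1$ be an integer and let $0<A<\infty$. There are a symmetric probability measure $g$ on $[-A,A]$ and probability measures $(\nu_x)_{x\in\mathcal X}$ on $(-\infty,B]$ such that, for all $x,x'\in\mathcal X$,
\[
\nu_x(\{x\})\ge1-\frac{CM}{\sqrt A}\qquad\text{and}\qquad\|g*\nu_x-g*\nu_{x'}\|_1\le2^{2-M}.
\]
The constant $C$ depends only on $\mathcal X$.
\end{proposition}

With $J$ observations we shall take $M$ of order $\log J$. This is the origin of the condition $A\gg(\log J)^2$.

\section{The estimating procedures}\label{s:estim}

\subsection{Dimension reduction}

As in \citet{BC}, we keep only the frequencies $|m|\le\lambda$, for an integer $\lambda\ge1$. A superscript $\lambda$ denotes the projection on these frequencies. Its range is identified with $\C^d$, where $d=\min(2\lambda,k-1)$. By Assumption \ref{h:f},
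\begin{equation}\label{eq:bias}
|f-f^\lambda|\le\delta_\lambda:=\sqrt L\,\lambda^{-s}.
\end{equation}

\subsection{Arbitrary scalings: the central mean}

\begin{proposition}\label{p:center}
Let $y_1,\dots,y_J\in\C^d$.
\begin{itemize}
\item[(a)] There is a unit vector $\hat f$ such that $d_F^2(\hat f,v(h))\le\Phi_\infty(\sigma(h))$ for every alignment with $\sigma(h)<\frac12$.
\item[(b)] For each $0<t<1$, there is a random unit vector $\hat f_t$ such that $\E\,d_F^2(\hat f_t,v(h))\le\Phi_\infty(t)$ for every alignment with $\sigma(h)<t$.
\end{itemize}
\end{proposition}

We call \emph{central mean} a vector $\hat f$ given by (a) for $y_j=Y_j^\lambda$. Once $\lambda$ is chosen, its definition involves only the shapes of the $Y_j^\lambda$, and neither $\tau$ nor $A$.

\subsection{Moderate scalings: extrapolation of size-weighted moments}\label{s:extrap}

Without scalings one would take the leading eigenvector of $\frac1J\sum_jY_jY_j^*$. When $A$ is large, this sum can be dominated by a single term. We therefore estimate moments of imaginary order, which are bounded, and continue them analytically.

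Let $\mathcal P$ be the set of laws of random vectors $X\in\C^d$ with $\E|X|^2\le1+d$ and $|\E X|\ge\frac12$. For $P\in\mathcal P$, $a\in\R^J$ and $0\le\re z\le2$, put
\[
B_P(z)=\E\big[|X|^{z-2}XX^*\big],\qquad G_a(z)=\frac1J\sum_{j=1}^Je^{a_jz},\qquad
\hat C(t)=\frac1J\sum_{j=1}^J|Y_j^\lambda|^{it-2}\,Y_j^\lambda (Y_j^{\lambda})^*,
\]
where null vectors contribute zero. Choose $(P',a')\in\mathcal P\times\R^J$ which minimizes, up to $J^{-1/2}$,
\begin{equation}\label{eq:mindist}
\int_{-1}^1\big\|\hat C(t)-G_{a'}(it)B_{P'}(it)\big\|_\HS\,dt .
\end{equation}
Since $L^1$ is separable, the choice can be made measurably within a fixed countable family. For a parameter $x\in(1,2)$, the estimator $\check f_x$ is a leading unit eigenvector of $B_{P'}(x)$.

In the analysis, the unknown factor $G_a$ is removed by cross-multiplication, as in blind channel identification \citep{XLTK}. The use of bounded analytic functions for both upper and lower bounds is inspired by work on population recovery \citep{PSW}.

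\section{Consistency results}\label{s:cons}

\subsection{Finite sample bounds}

\begin{theorem}\label{th:rate}
Let $J\ge1$, $k\ge3$, $0<\tau<1$ and $A\in[0,\infty]$, and set $V=\min\{(\tau/J)^{2s/(2s+1)},k\tau/J\}$. Under Assumptions \ref{h:f}--\ref{h:def}, the central mean with $\lambda=\lceil(J/\tau)^{1/(2s+1)}\rceil$ satisfies
\begin{equation}\label{eq:upper}
\big(\E\,d_F^2(\hat f,f)\big)^{1/2}\le\tau+C\big(\tau^2+\tau^{1/2}V^{1/4}+V^{1/2}\big).
\end{equation}
Moreover, $c(\tau^2+V)\le\Risk(J,k,\tau,A)\le C(\tau^2+V)$. The constants $c,C>0$ depend only on $s$ and $L$.
\end{theorem}

The leading constant in \eqref{eq:upper} is optimal for $A=\infty$. Indeed, by Theorem \ref{th:main}(ii), $\Risk(J,k,\tau,\infty)\sim\tau^2$ whenever $\tau\to0$ and $J\tau^{1+1/s}\to\infty$.

\subsection{Comparison with the smoothed Procrustes mean}

Up to translation, the estimator of \citet{BC} is $\tilde f_\lambda=\frac1J\sum_jh_jY_j^\lambda$, where $h$ minimizes
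\begin{equation}\label{eq:proc}
M^\lambda(h)=\frac1J\sum_{j=1}^J\Big|h_jY^\lambda_j-\frac1J\sum_{j'=1}^Jh_{j'}Y^\lambda_{j'}\Big|^2
\end{equation}
among the vectors $h_j=e^{-a'_j-i\alpha'_j}$ with $|a'_j|\le A_0$, $|\alpha'_j|\le\mathcal A_0$ and $\sum_ja'_j=\sum_j\alpha'_j=0$. Here $A_0,\mathcal A_0>0$ are fixed. Its worst-case error stays well above $\tau^2$.

\begin{proposition}\label{p:proc}
Let $s>\frac12$. There are $c,\tau_0>0$, depending only on $s$, $L$ and $A_0$, with the following property. For all $0<\tau\le\tau_0$, $k\ge4\tau^{-2/(2s+1)}$ and $\lambda\ge1$, there is a model satisfying Assumptions \ref{h:f}--\ref{h:def}, with bounded noise and no deformation, in which
\[
\Prob\Big(d_F^2(\tilde f_\lambda,f)\ge c\,\tau^{2-\frac2{2s+1}}\Big)\longrightarrow1\qquad\text{as }J\to\infty.
\]
\end{proposition}

\appendix

\section{Proofs}\label{s:proofs}

In the upper bounds we condition on the deformations, which may thus be taken deterministic. In the lower bounds, the translations and the centroids of $\boldsymbol f$ and $\boldsymbol\zeta_j$ are zero, so that the data reduce to \eqref{eq:model}. We denote by $\mathcal S$ the compact convex set of $d\times d$ matrices $\Pi\succeq0$ with trace one.

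\subsection{Proof of Proposition \ref{p:trace}}

By the definition of the dispersion, $\frac1J\sum_j|h_j^l|^2y_jy_j^*\preceq v_lv_l^*+\sigma(h^l)I$. With $W_j=\sum_lw_l|h^l_j|^2$, this gives $\frac1J\sum_jW_jy_jy_j^*\preceq\rho+tI$. Let $g_l=(\rho+tI)^{-1}v_l$ and let $D$ be the trace in \eqref{eq:trace}. Then
\[
D=\sum_lw_l\,g_l^*v_l=\frac1J\sum_j\sum_lw_l\,h^l_j\,g_l^*y_j .
\]
The Cauchy--Schwarz inequality, applied in $j$ and then in $l$, yields
\[
D^2\le\frac1J\sum_jW_j\sum_lw_l|g_l^*y_j|^2\le\sum_lw_l\,g_l^*(\rho+tI)g_l=D .
\]
This proves \eqref{eq:trace}.

Suppose now that $\|\rho\|<p(t)$. The eigenvalues of $\rho$ sum to one and are all less than $p(t)$. After padding with zeros, they are therefore majorized by the vector $(p_m)$ of \eqref{eq:extremal} for $\tau=t$, and they are not a permutation of it. Since $x\mapsto x/(x+t)$ is strictly concave and vanishes at $0$, Karamata's inequality gives $D>\sum_mp_m/(p_m+t)=1$. This is a contradiction. \qed

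\subsection{Proof of Proposition \ref{p:rot}}

Consider the real matrices
\[
T_\pm=\begin{pmatrix}\cos\theta&\mp\sqrt{\tau/2}\\ \pm\sin\theta&\sqrt{\tau/2}\end{pmatrix}.
\]
Let $\epsilon$ be a uniform random sign, and put $X^\pm=T_\pm(1,i\epsilon)^\top$. The mean of $X^\pm$ is the first column of $T_\pm$. The norm of its covariance is the squared norm of the second column, which is $\tau$.

Since $\sin\theta\cos\theta=\tau/2$, the matrices $T_+T_+^\top$ and $T_-T_-^\top$ are diagonal and equal. Also $\det T_+=\det T_->0$. Hence $T_+^{-1}T_-$ is a rotation matrix. The vector $(1,i\epsilon)^\top$ is an eigenvector of every rotation matrix, with an eigenvalue $z$ of modulus one. Thus $X^-=zX^+$. \qed

\subsection{Proof of Proposition \ref{p:sim}}

Let $q_m=(p_m/(p_m+\tau))^{1/2}$, so that $\sum_mq_m^2=1$ by \eqref{eq:extremal}. Let the $\omega_m$ be independent, with $\omega_m$ uniform on $e^{i\phi_m}\{\pm1,\pm i\}$. Set
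\[
u_m=\sqrt{p_m+\tau}\;\omega_m,\qquad H(u)=\sum_lq_l\bar\omega_l .
\]
Each of the $4^{n+1}$ possible values of $H(u)$ is a nonzero trigonometric polynomial in $(\phi_m)$. We can thus fix the phases $\phi_m$ so that none of these values vanishes. Property (a) is clear.

We have $\E\omega_m=\E\omega_m^2=0$. It follows that $\E X_m=q_m\sqrt{p_m+\tau}=\sqrt{p_m}$ and $\E|X_m|^2=(p_m+\tau)\sum_lq_l^2=p_m+\tau$. For $m\ne m'$, the expectation of $\omega_m\bar\omega_{m'}\bar\omega_l\omega_{l'}$ is $1$ if $(l,l')=(m,m')$ and is $0$ otherwise. Hence $\E X_m\bar X_{m'}=\sqrt{p_mp_{m'}}$, which proves (b). Finally, $D_\epsilon X$ has the shape of $D_\epsilon u$, which is distributed as $u$. \qed

\subsection{Proof of Proposition \ref{p:mask}}

For $\beta>0$, let $E_\beta$ be the law with density $\beta e^{\beta y}$ on $(-\infty,0]$. The transform $\int e^{zy}\mu(dy)$ of $\mu=\delta_0-E_\beta$ is $z/(z+\beta)$. Put $\beta=2M/A$ and $\kappa=M\beta=2M^2/A$, and consider the signed measure
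\[
\psi=(\delta_0-E_\beta)^{*M}*(\delta_0-E_\kappa),\qquad\text{with transform}\quad\Psi(z)=\Big(\frac z{z+\beta}\Big)^M\frac z{z+\kappa}.
\]

\paragraph{The law of the scalings.} Let $U$ be the uniform law on $[-A/M,A/M]$ and let $g=U^{*M}$. A comparison of transforms shows that
\[
U*(\delta_0-E_\beta)=\frac M{2A\beta}\,(\delta_{A/M}-\delta_{-A/M})*E_\beta .
\]
This measure has norm at most $M/(A\beta)=\frac12$. Therefore
\begin{equation}\label{eq:gpsi}
\|g*\psi\|_1\le2^{1-M}.
\end{equation}

\paragraph{The corrections are small.} The measure $K=\delta_0-\psi$ is a linear combination of convolutions of the laws $E_\beta$ and $E_\kappa$. It thus has a real density, also denoted by $K$, which is bounded, decays exponentially and is supported in $(-\infty,0]$. For $x\in\mathcal X$, let $K_x(y)=K(y-x)-K(y)$. This function is supported in $(-\infty,B]$, has integral zero, and has Fourier transform
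\[
\widehat K_x(t)=(e^{ixt}-1)\big(1-\Psi(it)\big).
\]
For $z=it$, each factor of $\Psi$ has modulus at most one. Hence $|1-\Psi(z)|\le2$ and, by telescoping, $|1-\Psi(z)|\le(M\beta+\kappa)/|t|=2\kappa/|t|$. Moreover,
\[
|z\Psi'(z)|=|\Psi(z)|\,\Big|\frac{\kappa}{z+\beta}+\frac\kappa{z+\kappa}\Big|\le\frac{|z|}{|z+\kappa|}\cdot\frac{2\kappa}{|z|}\le2\min\Big(1,\frac\kappa{|t|}\Big).
\]
Since $|e^{ixt}-1|\le\min(2,|xt|)$, both $\widehat K_x$ and its derivative are bounded by $4(1+|x|)\min(1,\kappa/|t|)$. The integral of $\min(1,\kappa/|t|)^2$ is $4\kappa$. By the Cauchy--Schwarz inequality and Plancherel's formula,
\[
\|K_x\|_1^2\le\pi\int(1+y^2)K_x(y)^2\,dy=\frac12\int\big(|\widehat K_x|^2+|\widehat K_x'|^2\big)\,dt\le64(1+|x|)^2\kappa .
\]

\paragraph{Conclusion.} Let $\bar K=\sum_{x\in\mathcal X}|K_x|$ and $\eta=\|\bar K\|_1$, so that $\eta\le CM/\sqrt A$. Then
\[
\nu_x=\frac{\delta_x-K_x+\bar K}{1+\eta}
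\]
is a probability measure on $(-\infty,B]$ with $\nu_x(\{x\})\ge1-\eta$. Since $\delta_x-K_x=\delta_x*\psi+K$, we have $\nu_x-\nu_{x'}=(\delta_x-\delta_{x'})*\psi/(1+\eta)$. The result follows from \eqref{eq:gpsi}. \qed

\subsection{Proof of Proposition \ref{p:center}}

(a) The unit sphere is compact, so it suffices to treat finitely many alignments, with unit means $v_l$ and dispersions $\sigma_l<\frac12$. For $\Pi\in\mathcal S$ and a probability vector $w$, let
\[
\mathcal L(\Pi,w)=\sum_lw_l\big(1-v_l^*\Pi v_l-\Phi_\infty(\sigma_l)\big).
\]
This function is affine in each variable. By the minimax theorem it has a saddle point $(\Pi,w)$, minimal in $\Pi$ and maximal in $w$. Let $\rho=\sum_lw_lv_lv_l^*$ and $\bar\sigma=\sum_lw_l\sigma_l<\frac12$.

Minimality gives $\tr(\Pi\rho)=\|\rho\|$. Proposition \ref{p:trace}, with $t\downarrow\bar\sigma$, gives $\|\rho\|\ge1-\Phi_\infty(\bar\sigma)>\frac12$. As $\tr\rho=1$, the top eigenvalue of $\rho$ is simple, and so $\Pi=\hat f\hat f^*$ for a unit vector $\hat f$. By maximality, and because $\Phi_\infty$ is convex on $[0,\frac12]$,
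\[
\max_l\big(d_F^2(\hat f,v_l)-\Phi_\infty(\sigma_l)\big)=\mathcal L(\Pi,w)\le\Phi_\infty(\bar\sigma)-\sum_lw_l\Phi_\infty(\sigma_l)\le0 .
\]

(b) For finitely many alignments with unit means $v_l$ and dispersions less than $t$, the minimax theorem and Proposition \ref{p:trace} give
\[
\min_{\Pi\in\mathcal S}\max_l(1-v_l^*\Pi v_l)=\max_w\Big(1-\Big\|\sum_lw_lv_lv_l^*\Big\|\Big)\le\Phi_\infty(t).
\]
By compactness, one matrix $\Pi$ works for all such alignments. Draw $\hat f_t$ from an orthonormal eigenbasis of $\Pi$, with the eigenvalues as probabilities. Then $\E\,d_F^2(\hat f_t,v)=1-v^*\Pi v$ for every unit vector $v$. \qed

\medskip

In both cases it is enough, by continuity, to impose the constraints for $h$ in a countable dense set. The admissible $\hat f$ or $\Pi$ thus form the nonempty compact sections of a Borel set, and they can be selected as Borel functions of the data.

\subsection{Proof of Theorem \ref{th:main}: lower bounds}

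We use the following remark. Take $N$ models with mean curves $f^1,\dots,f^N$, and suppose that the laws of the whole sample are within $\eta$ of each other in the norm $\|\cdot\|_1$. We average the risks over these models and replace each law by the first one. This gives
\begin{equation}\label{eq:bayes}
\Risk\ge\min_{|v|=1}\frac1N\sum_ld_F^2(v,f^l)-\eta=1-\Big\|\frac1N\sum_lf^l(f^{l})^*\Big\|-\eta .
\end{equation}

\paragraph{Statement (i).} Place the vectors $X^\pm$ of Proposition \ref{p:rot} on the frequencies $\pm1$. Take $a_j=0$ and independent uniform angles $\alpha_j$. Both models satisfy the assumptions, and they give the same law to the data. By \eqref{eq:bayes}, $\Risk\ge\sin^2\theta=\Phi_0(\tau)$.

\paragraph{Statement (ii).} The risk is nondecreasing in $A$, so we may assume that $A_J$ is finite. Fix $\tau'\in(1-\frac1n,\tau)$ and apply Proposition \ref{p:sim} with $\tau'$. Identify $\C^{n+1}$ with the span of the first $n+1$ frequencies in the list $1,-1,2,-2,\dots$ These belong to $\K$ and satisfy $|m|\le n$. Hence every unit vector of this space satisfies Assumption \ref{h:f}.

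Let $\mathcal X$ be the set of values of $\log|H(u)|$. Apply Proposition \ref{p:mask} with $A=A_J$ and $M=\lceil2\log_2J\rceil$. Given $u$, draw $T$ from $\nu_{\log|H(u)|}$, and put
\[
\tilde X=e^T\frac{H(u)}{|H(u)|}\,u .
\]
This vector is bounded uniformly in $J$. Since $M/\sqrt{A_J}\to0$, it equals $X$ with probability tending to one. Its mean and covariance thus converge to those of $X$, and in particular $r=|\E\tilde X|\to1$.

In model $\epsilon$, the $X_j$ are independent copies of $D_\epsilon\tilde X/r$, the $a_j$ have law $g$ and the $\alpha_j$ are uniform, all these variables being independent. The mean curve is $f^\epsilon=D_\epsilon\E\tilde X/r$. Since $\tau'<\tau$, Assumptions \ref{h:f}--\ref{h:def} hold for large $J$.

An observation from model $\epsilon$ can be written as $r^{-1}e^{S+i\alpha'}u'$. Here $u'=D_\epsilon u$ has the law of $u$, the variable $S=a_j+T$ has conditional law $g*\nu_{\log|H(D_\epsilon u')|}$ given $u'$, and $\alpha'$ is uniform and independent of $(u',S)$. The laws of one observation in two models are therefore within $2^{2-M}\le4/J^2$, and the laws of the samples are within $4/J$.

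The average over $\epsilon$ of $f^\epsilon(f^{\epsilon})^*$ converges to $\diag(p_m)$, whose norm is $p(\tau')$. By \eqref{eq:bayes}, $\liminf\Risk\ge\Phi_\infty(\tau')$, and we let $\tau'\uparrow\tau$. The bound for fixed $J$ follows because $\Risk(J,k,\tau,\infty)$ is nonincreasing in $J$. \qed

\subsection{Proof of Theorem \ref{th:main}: upper bounds}

The cutoff $\lambda$ is fixed and large, with $\delta_\lambda\le\frac12$. Then $d\le2\lambda$ is bounded, and all the estimates below are uniform in $k$ and in the model. Let $P$ be the law of $X=X_1^\lambda$ and let $\mu=f^\lambda$. We have $\E XX^*\preceq\mu\mu^*+\tau I$ and $1-\delta_\lambda^2\le|\mu|^2\le1$. In particular $P\in\mathcal P$.

\paragraph{Statement (ii).} Choose $t$ with $\tau/(1-\delta_\lambda^2)<t<1$. For the vectors $Y_j^\lambda$, consider
\[
h_j=e^{-a_j-i\alpha_j}\mathbf 1\{|X_j^\lambda|\le J^{1/8}\}.
\]
The vectors $h_jY_j^\lambda$ are i.i.d.\ and bounded by $J^{1/8}$. Their mean is within $(1+d)J^{-1/8}$ of $\mu$, and their second moment matrix is at most $\mu\mu^*+\tau I$. Their empirical moments of orders one and two have total variance at most $J^{-1/2}$. Hence $v(h)-\mu\to0$ in probability, and $\sigma(h)<t$ with probability tending to one.

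Proposition \ref{p:center}(b), the triangle inequality and \eqref{eq:bias} give
\[
\limsup_{J\to\infty}\Risk^{1/2}\le\Phi_\infty(t)^{1/2}+\delta_\lambda .
\]
We conclude by letting $\lambda\to\infty$ and $t\downarrow\tau$. If $\tau<\frac12$, we may take $t<\frac12$ and use the central mean in place of $\hat f_t$.

\paragraph{Statement (i), first step: moments of order close to two.} Fix $\eta>0$ such that $\tau+4\eta+4\delta_\lambda<1$. For $1<x<2$ and $v\in\C^d$, the Cauchy--Schwarz and Jensen inequalities give
\[
|v^*\mu|^2\le v^*B_P(x)v\;\E|X|^{2-x}\le(1+d)^{1-x/2}\,v^*B_P(x)v .
\]
Splitting according to whether $|X|\le\eta/2$, we also get $B_P(x)\preceq\frac\eta2I+(\frac\eta2)^{x-2}(\mu\mu^*+\tau I)$. We can therefore fix $x<2$, depending only on $\eta$ and $\lambda$, such that
\begin{equation}\label{eq:sandwich}
\mu\mu^*-\eta I\preceq B_P(x)\preceq\mu\mu^*+(\tau+\eta)I .
\end{equation}

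\paragraph{Second step: analytic continuation.} The matrix $\hat C(t)$ is an average of $J$ independent matrices of Hilbert--Schmidt norm at most one, and its mean is $G_a(it)B_P(it)$. The criterion \eqref{eq:mindist} at the true pair $(P,a)$ thus has expectation at most $2J^{-1/2}$. It is at most $J^{-1/4}$ on an event $\Omega$ of probability at least $1-2J^{-1/4}$. On $\Omega$, the function $R=G_aB_P-G_{a'}B_{P'}$ satisfies
\[
\int_{-1}^1\|R(it)\|_\HS\,dt\le3J^{-1/4}.
\]
Let $b_P=\tr B_P$ and $\Delta=b_{P'}B_P-b_PB_{P'}$. The entries of $\Delta$ are holomorphic in the strip $0<\re z<2$. On its closure they are continuous and bounded by $2(2+d)^2$. A direct computation gives
\[
G_a\Delta=b_{P'}R-(\tr R)B_{P'} .
\]
Hence $\int_{-1}^1|G_a(it)|\,\|\Delta(it)\|_\HS\,dt\le C(\lambda)J^{-1/4}$ on $\Omega$. For large $J$, Lemma \ref{l:analytic} applies to each entry of $\Delta/(2(2+d)^2)$, with $\Lambda=\frac15\log J$. Since $\Lambda^2/A_J\to\infty$, it shows that $\|\Delta(x)\|\le\eta/4$ on $\Omega$ for large $J$.

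\paragraph{Third step: the leading eigenvector.} By Jensen's inequality, $b_P(x)$ and $b_{P'}(x)$ are at least $2^{-x}\ge\frac14$. Thus $\check f_x$ is a leading eigenvector of the positive semidefinite matrix
\[
\hat B=\frac{b_P(x)}{b_{P'}(x)}B_{P'}(x)=B_P(x)-\frac{\Delta(x)}{b_{P'}(x)} .
\]
Extend $\hat B$ and $B_P(x)$ by zero to $\C^\K$. This preserves \eqref{eq:sandwich} and the leading eigenvectors. As $\|\mu\mu^*-ff^*\|\le2\delta_\lambda$, we have on $\Omega$, for large $J$,
\[
\Big\|\hat B-\frac\tau2I-ff^*\Big\|\le\frac\tau2+2\eta+2\delta_\lambda .
\]
Lemma \ref{l:eigen} gives $\limsup\Risk\le\Phi_0(\tau+4\eta+4\delta_\lambda)$. We let $\eta\to0$ and $\lambda\to\infty$. \qed

\subsection{Proof of Theorem \ref{th:rate}}

\paragraph{Upper bound.} For $\sigma<\frac12$, the number $\Phi=\Phi_\infty(\sigma)$ is less than $\frac12$ and satisfies $\Phi=\sigma^2+\Phi^2$. Hence $\Phi\le2\sigma^2$, and then $\Phi\le\sigma^2+4\sigma^4$. The central mean therefore satisfies
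\begin{equation}\label{eq:det}
d_F(\hat f,v(h))\le\sigma(h)+2\sigma(h)^2
\end{equation}
for every alignment, the case $\sigma(h)\ge\frac12$ being trivial.

Apply Lemma \ref{l:weights} with $\mu=f^\lambda$ and $\xi_j=\zeta_j^\lambda$. Let $w$ attain the minimum $\mathcal M$, and put $h_j=w_je^{-a_j-i\alpha_j}$ and $N=\mathcal M+|f-f^\lambda|$. We have $h_jY_j^\lambda-\mu=w_j\xi_j-(1-w_j)\mu$. Thus $v(h)=\mu+m(w)$ and, by convexity, the empirical covariance of the $h_jY_j^\lambda$ is at most $S(w)$.

Suppose that $N\le\frac12$. Then $|v(h)|\ge1-N$, and so
\[
\sigma(h)\le(1+6N)\|S(w)\|,\qquad d_F(v(h),f)\le|m(w)|+|f-f^\lambda| .
\]
With \eqref{eq:det}, this gives $d_F(\hat f,f)\le\min(1,N+CN^2)$ for an absolute constant $C\ge2$. The same bound is trivial if $N>\frac12$. It is a nondecreasing Lipschitz function of $N$, whence
\[
d_F(\hat f,f)\le\tau+C\tau^2+C'\big((\mathcal M-\tau)_++|f-f^\lambda|\big).
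\]
Our choice of $\lambda$ gives $d\tau/J\le4V$. If $\lambda\ge k/2$, then $f^\lambda=f$. Otherwise $V=(\tau/J)^{2s/(2s+1)}$, and $|f-f^\lambda|^2\le LV$ by \eqref{eq:bias}. Lemma \ref{l:weights} now yields \eqref{eq:upper}, and hence the upper bound on $\Risk$.

\paragraph{Lower bound.} Theorem \ref{th:main}(i) gives $\Risk\ge\tau^2/4$. The term $V$ comes from the usual hypercube argument. Take no deformation, and circular complex Gaussian noise with covariance $\tau I$. Let
\[
N=\min\big(k-2,\lfloor(J/\tau)^{1/(2s+1)}\rfloor\big),\qquad c_0=\min(\tfrac12,L-1),\qquad\theta^2=c_0\tau/J .
\]
For $\epsilon\in\{\pm1\}^N$, let $f^\epsilon$ have coefficient $(1-N\theta^2)^{1/2}$ at frequency $1$, and coefficients $\epsilon_l\theta$ at the first $N$ frequencies in the list $-1,2,-2,\dots$ Assumption \ref{h:f} holds because $N^{2s+1}\theta^2\le c_0$.

If $\epsilon$ and $\epsilon'$ differ in $q$ places, then $(f^{\epsilon})^*f^{\epsilon'}=1-2q\theta^2\in[0,1]$, so that $d_F^2(f^\epsilon,f^{\epsilon'})\ge2q\theta^2$. For $q=1$, the Kullback divergence between the laws of the samples is $4J\theta^2/\tau\le2$. Replacing an estimator by the nearest $f^\epsilon$ at most doubles its error. Assouad's lemma \citep[Theorem 2.12]{Tsy} shows that the worst-case expected number of wrong signs is at least a constant times $N$. Hence $\Risk\ge cN\theta^2\ge c'V$. \qed

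\subsection{Proof of Proposition \ref{p:proc}}

Let $N=\lfloor\tau^{-2/(2s+1)}\rfloor$, so that $N+1\le k/2$. Both $N^{-2s}$ and $N\tau^2$ are of order $\tau^{2-2/(2s+1)}$.

If $\lambda\le N$, take no noise and $f=\sqrt{1-\theta^2}\,\ee_1+\theta\ee_{N+1}$, with $\theta^2=\min(1,L-1)(N+1)^{-2s}$. Since $\tilde f_\lambda$ is orthogonal to $\ee_{N+1}$, we have $d_F^2(\tilde f_\lambda,f)\ge\theta^2$.

Suppose now that $\lambda>N$. Let $q=N\tau$, which tends to $0$ with $\tau$ because $s>\frac12$. Take $f=\ee_1$ and
\[
\zeta_j=\frac{\chi_j-q}{\sqrt N}\,\ee_{-1}+\chi_j\xi_j,
\]
where $\chi_j$ is Bernoulli with parameter $q$, and $\xi_j$ is independent of $\chi_j$ and uniform on $\{\pm\ee_2,\dots,\pm\ee_{N+1}\}$. This noise is centered, its covariance is diagonal with entries at most $q/N=\tau$, and $Y_j^\lambda=Y_j$.

Write $\langle\cdot\rangle$ for an average over $j$, and let $\hat q=\langle\chi\rangle$. We work on the event $|\hat q-q|\le q^2$, whose probability tends to one as $J\to\infty$. Below, $o(1)$ refers to $\tau\to0$ and is uniform on this event.

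Let $a=\min(A_0,1)$ and $\kappa=(1-e^{-a})^2+e^{-2a}<1$. The vector $h'_j=e^{-a(\chi_j-\hat q)}$ is admissible in \eqref{eq:proc}. Any minimizer $h$ thus satisfies
\[
M^\lambda(h)\le\big\langle|h'Y-e^{a\hat q}\ee_1|^2\big\rangle\le e^{2a\hat q}\Big(\hat q\kappa+\frac{\hat q+q^2}N\Big)=q(\kappa+o(1)).
\]
On the other hand, drop the frequency $-1$ from \eqref{eq:proc} and use $|\langle\chi h\xi\rangle|^2\le\hat q\langle\chi|h|^2\rangle$. This gives
\[
M^\lambda(h)\ge\big(\langle|h|^2\rangle-|\langle h\rangle|^2\big)+(1-\hat q)\langle\chi|h|^2\rangle,
\]
where both terms are nonnegative. Since $\prod_j|h_j|=1$, we have $\langle|h|^2\rangle\ge1$. It follows that
\[
|\langle h\rangle|\ge1-o(1),\qquad|\langle\chi h\rangle|^2\le\hat q\langle\chi|h|^2\rangle\le q^2(\kappa+o(1)).
\]
The coefficients of $\tilde f_\lambda$ at the frequencies $-1$ and $1$ are $(\langle\chi h\rangle-q\langle h\rangle)/\sqrt N$ and $\langle h\rangle$. The modulus $r$ of their ratio is at least $(1-\sqrt\kappa-o(1))\,q/\sqrt N$. Hence, for small $\tau$,
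\[
d_F^2(\tilde f_\lambda,\ee_1)\ge\frac{r^2}{1+r^2}\ge c\,\frac{q^2}N=cN\tau^2 .
\]
This completes the proof. \qed

\section{Technical lemmas}\label{s:tech}

\begin{lemma}\label{l:analytic}
Let $F$ be holomorphic in the strip $0<\re z<2$ and continuous on its closure, with $|F|\le1$. Let $a\in[-A,A]^J$ and $\Lambda>0$, and suppose that $\int_{-1}^1|G_a(it)F(it)|\,dt\le e^{-\Lambda}$. Then, for $0<x<2$,
\[
\log|F(x)|\le c_x\Big(1-\min\Big(\Lambda,\frac{\Lambda^2}{4\pi A}\Big)\Big),
\]
where $c_x>0$ depends only on $x$.
\end{lemma}

\begin{proof}
We use the following classical fact twice. For a bounded holomorphic function on a half-plane or a strip, continuous up to the boundary, the logarithm of the modulus is at most the Poisson integral of its boundary values.

Let $r=\min(1,\Lambda/(4\pi A))$. The function $e^{-Az}G_a(z)$ is bounded by one on $\re z\ge0$, and its value at $z=r$ is at least $e^{-2Ar}$. Since $\log|G_a(it)|\le0$, we obtain
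\[
-2Ar\le\frac1\pi\int_\R\frac{r\log|G_a(it)|}{r^2+t^2}\,dt\le\frac1{2\pi r}\int_{-r}^r\log|G_a(it)|\,dt .
\]
By Jensen's inequality,
\[
\int_{-r}^r\log|G_a(it)F(it)|\,dt\le2r\log\frac{e^{-\Lambda}}{2r}\le1-2r\Lambda .
\]
Subtracting, we get $\int_{-r}^r\log|F(it)|\,dt\le1-2r\Lambda+4\pi Ar^2\le1-r\Lambda$.

Let $c_x>0$ be the minimum, on the segment $[-i,i]$, of the Poisson kernel of the strip at the point $x$. Since $\log|F|\le0$, we have $\log|F(x)|\le c_x\int_{-r}^r\log|F(it)|\,dt\le c_x(1-r\Lambda)$.
\end{proof}

The next lemma is a form of the $\sin2\theta$ theorem of \citet{DK}.

\begin{lemma}\label{l:eigen}
Let $|f|=1$, and let $E$ be Hermitian with $\|E\|\le t/2$, where $t<1$. Every leading unit eigenvector $v$ of $ff^*+E$ satisfies $d_F^2(v,f)\le\Phi_0(t)$.
\end{lemma}

\begin{proof}
After changing the phase of $v$, write $f=\cos\theta\,v+\sin\theta\,w$, where $w$ is a unit vector orthogonal to $v$ and $0\le\theta\le\pi/2$. Since $v$ is a leading eigenvector,
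\[
2|w^*Ev|=\sin2\theta,\qquad v^*Ev-w^*Ew\ge-\cos2\theta .
\]
The two eigenvalues of the compression of $E$ to the span of $v$ and $w$ differ by at most $t$, that is,
\[
(v^*Ev-w^*Ew)^2+4|w^*Ev|^2\le t^2<1 .
\]
This forces $\cos2\theta>0$ and $\sin2\theta\le t$. Hence $\sin^2\theta\le\Phi_0(t)$.
\end{proof}

\begin{lemma}\label{l:weights}
Let $\xi_1,\dots,\xi_J\in\C^d$ be i.i.d.\ and centered, with $\E\xi_1\xi_1^*\preceq\tau I$, and let $|\mu|\le1$. For $w\in[0,1]^J$, put
\[
S(w)=\frac1J\sum_j\big(w_j\xi_j\xi_j^*+(1-w_j)\mu\mu^*\big),\qquad m(w)=\frac1J\sum_j\big(w_j\xi_j-(1-w_j)\mu\big).
\]
Let $\mathcal M=\min_w\big(\|S(w)\|+|m(w)|\big)$ and $\varepsilon=\sqrt{d\tau/J}$. Then, for an absolute constant $C$,
\[
\|(\mathcal M-\tau)_+\|_{L^2}\le C(\sqrt{\tau\varepsilon}+\varepsilon).
\]
\end{lemma}

\begin{proof}
We have $\|S\|+|m|=\max\{\tr(\Pi S)+\re v^*m:\Pi\in\mathcal S,\ |v|\le1\}$. Write $x_j=\xi_j^*\Pi\xi_j$ and $y_j=\re v^*\xi_j$. The minimax theorem gives
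\[
\mathcal M=\max_{\Pi,v}\frac1J\sum_j\min\big(x_j+y_j,\ \mu^*\Pi\mu-\re v^*\mu\big)\le\Big|\frac1J\sum_j\xi_j\Big|+\max_{\Pi,v}\frac1J\sum_j\min(x_j,2+|y_j|).
\]
The first term on the right has $L^2$ norm at most $\varepsilon$. For $T\ge4$ and $x\ge0$,
\begin{equation}\label{eq:major}
\min(x,2+|y|)\le\min(x,T)+\big(|y|-\tfrac T2\big)_+\le(T^2+T)\big(1-e^{-x/T^2}\big)+\big(|y|-\tfrac T2\big)_+ .
\end{equation}
The last inequality uses concavity and $1-e^{-1/T}\ge1/(1+T)$. Since $(|y|-\frac T2)_+\le y^2/(2T)$, the right-hand side at $(x_j,y_j)$ has expectation at most $\tau+2\tau/T$.

It remains to bound the fluctuations. For a $1$-Lipschitz function $\phi:\R\to\R$, let
\[
Z_\phi(r)=\sup_{|v|\le r}\Big|\frac1J\sum_j\phi(\re v^*\xi_j)-\E\phi(\re v^*\xi_1)\Big| .
\]
Symmetrization and the contraction principle \citep[Lemma 6.3 and Theorem 4.12]{LT} bound $\|Z_\phi(r)\|_{L^2}$ by $4r$ times the $L^2$ norm of $|\frac1J\sum_j\epsilon_j\xi_j|$, where the $\epsilon_j$ are independent uniform signs. Thus $\|Z_\phi(r)\|_{L^2}\le4r\varepsilon$. With $r=1$, this handles the last term of \eqref{eq:major}.

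For the other term we pass from matrices to vectors by Gaussian averaging, a device used for robust mean estimation by \citet{DL}. If $g$ is a circular complex Gaussian vector with covariance $\Pi$, then $e^{-\xi^*\Pi\xi/T^2}=\E_g\cos(2\re g^*\xi/T)$. Since $\E|g|^2=1$, we have $\Prob(|g|>2^{l-1})\le4^{1-l}$. Therefore
\[
\sup_{\Pi\in\mathcal S}\Big|\frac1J\sum_je^{-x_j/T^2}-\E e^{-x_1/T^2}\Big|\le\sum_{l\ge0}4^{1-l}Z_{\cos}(2^{l+1}/T),
\]
and the right-hand side has $L^2$ norm at most $64\varepsilon/T$.

Altogether, $\|(\mathcal M-\tau)_+\|_{L^2}\le2\tau/T+CT\varepsilon$. We take $T=4+\sqrt{\tau/\varepsilon}$.
\end{proof}

\end{document}
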